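# THE RATE IN THE GLIVENKO–CANTELLI THEOREM FOR ADAPTED SEQUENCES

Claude

*Autonomous unpublished manuscript*

Suppose the conditional law of each real observation, given the past, belongs to a family $\mathscr U$ of continuous laws. Let $D_n$ be the largest possible expected Kolmogorov distance between the empirical distribution function and the average of the first $n$ conditional distribution functions. For every convex $\mathscr U$ it is shown that $D_n$ lies, up to absolute constants, between $u_n$ and $u_n(\log^* n)^{1/2}$, where $u_n$ is defined by a weighted binary search. If $\mathscr U$ consists of the translates of one continuous distribution, the same holds with $u_n$ computed from Lévy's concentration function and with $\log^{**}$ in place of $\log^*$. Neither factor can be reduced in general. For translates of a density that is unimodal at zero no factor is needed, and the rate is $n^{-1/2}$ exactly when $E|\log|V||<\infty$ for a variable $V$ with that density. A lemma of Fabian asserts the almost sure rate $n^{-r}$, for all $r<\frac12$, under arbitrary predictable shifts. It is false in general, and the distributions for which it holds are determined.

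**1. Introduction.** Fabian (1973a) estimated $g'/g$ from observations $X_j=V_j+Z_j$, where $V_j$ has distribution function $G$ and density $g$, and $Z_j$ is determined by the past. Such data arise when a recursive procedure learns the error law from its own responses (Fabian (1973b)). His argument rests on his Lemma 2.1. This says that for every $G$ the empirical distribution function $G_n$ is almost surely within $o(n^{-r})$ of $F_n(t)=n^{-1}\sum_{j\le n}G(t-Z_j)$, uniformly in $t$, for all $r<\frac12$.

Some condition on $G$ is needed. Let the $V_j$ be fair signs, $Z_j=-\sum_{i<j}3^{-i}V_i$ and $t=\lim Z_j-1$. Then $1\{X_j\le t\}-G(t-Z_j)$ is $\frac12$ if $V_j=-1$ and $0$ otherwise, so $G_n(t)-F_n(t)\to\frac14$. The original proof applies a bound for fixed points to the quantiles of $F_n$, which are random. Fabian's theorem on $g'/g$ is unaffected, as Extension 2.5 shows. The question behind the lemma remains: how closely must adaptively generated data resemble a sample? For independent identically distributed data the answer is $n^{-1/2}$, by Dvoretzky, Kiefer and Wolfowitz (1956).

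Bisection examples of this kind are familiar in online learning. For unrestricted conditional laws, the uniform martingale law of large numbers is governed by the dimension of Littlestone (1988), which is infinite for half-lines; see Rakhlin, Sridharan and Tewari (2015) and Alon et al. (2021). Restricted laws were introduced by Rakhlin, Sridharan and Tewari (2011). Haghtalab, Roughgarden and Shetty (2021) and Mineiro and Howard (2023) treat bounded density ratios, and Koul and Ossiander (1994) treat residual empirical processes with smooth errors. The closest work is that of Blanchard and Kpotufe (2025), who use trees to characterize the restrictions under which learning is possible. Our concern is the rate, for half-lines.

The usual upper bounds come from chaining; see van de Geer (1995), Nishiyama (2000), and Block, Dagan and Rakhlin (2021). With the numbers $N(\varepsilon)$ defined below, bracketing gives the rate $n^{-1/2}$ when $\int_0^1(\varepsilon^{-1}\log N(\varepsilon))^{1/2}d\varepsilon<\infty$. This is not the right condition: little more than $\int_0^1\log N(\varepsilon)\,d\varepsilon<\infty$ suffices. Chaining allows every scale to use all $n$ observations, whereas a search at a fine scale cannot usefully begin until the coarser ones are nearly finished. At most about $\log^*n$ scales can be searched at once, and only about $\log^{**}n$ if a single shift is all that can be chosen. Both numbers are attained.

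Our lower bounds build on the majority votes along a tree used by Ben-David, Pál and Shalev-Shwartz (2009). The partitions in (2.11) follow the method of Talagrand (1996). Following the conditional law of a maximizer is an idea used, for another purpose, by Russo and Van Roy (2016).

**2. The results.** The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the supremum norm. Let $\log^*x$ be the least $m\ge1$ for which the $m$th iterate of $\log_2$ at $x$ is at most 1. Define $\log^{**}$ in the same way from the iterates of $\log^*$.

Let $\mathscr U$ be a nonempty family of laws on the line. A *$\mathscr U$-sequence* is a sequence $X_j$, adapted to a filtration $\mathscr F_j$, whose conditional laws $P_j$ given $\mathscr F_{j-1}$ lie in $\mathscr U$. Let $G_n$ be its empirical distribution function, and set
$$F_n(t)=n^{-1}\sum_{j\le n}P_j(-\infty,t],\qquad \Delta_n=n(G_n-F_n),\qquad D_n(\mathscr U)=\sup E\|G_n-F_n\|,$$
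the supremum being over all $\mathscr U$-sequences. Write $D_n(G)$ when $\mathscr U$ consists of all translates of $G$. This is Fabian's setting.

A *search tree* is a finite binary tree whose nodes $v$ carry nonempty open intervals $J_v$. Each inner node has a weight $p_v>0$ and two children $v-,v+$. Their intervals lie in $J_v$, with $J_{v-}$ to the left of $J_{v+}$. The closed interval $I_v$ between them is the *gap*. The *value* of the tree is the least sum of weights along a path from the root to a leaf.

Let $\Lambda_{\mathscr U}(u)$ be the supremum of the values of trees in which each inner node satisfies $u\le p_v\le P(I_v)$ for some $P\in\mathscr U$ depending on $v$. Let $N(\varepsilon)$ be the largest number of disjoint intervals, each of probability at least $\varepsilon$ under some member of $\mathscr U$. A uniformly random path meets on average at most $1+\log_2N(\varepsilon)$ nodes of weight at least $\varepsilon$. Hence
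$$\Lambda_{\mathscr U}(0+)\le\int_0^1(1+\log_2N(\varepsilon))\,d\varepsilon. \tag{2.0}$$

For a variable $V$ with distribution function $G$, set
$$Q(\delta)=\sup_xP\{x\le V\le x+\delta\},\qquad q=\min(Q,1-Q),\qquad \Lambda_G(u)=\int_{\{q>u\}}q(\delta)\frac{d\delta}{\delta}.$$
With either function $\Lambda$ we associate
$$u_n=\inf\{u\ge n^{-1/2}:\ \Lambda(u)\le nu^2\}\le1 .$$

(2.1) LEMMA. *Suppose $\mathscr U$ contains a nondegenerate law. Every $\mathscr U$-sequence satisfies $\|G_n-F_n\|=O(D_n\log\log n)$ almost surely. If $r>0$ and $n^rD_n$ is unbounded, then for some $\mathscr U$-sequence $n^r\|G_n-F_n\|$ is almost surely unbounded.*

PROOF. Independent observations show that $n^{1/2}D_n$ is bounded away from zero. By Doob's inequality, $\max_{m\le n}\|\Delta_m\|$ exceeds $2nD_n$ with probability at most $\frac12$. The observations after a stopping time again form a $\mathscr U$-sequence, and the increments of $\Delta_m$ have norm at most 1. Thus
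$$P\{\max_{m\le n}\|\Delta_m\|>k(2nD_n+1)\}\le2^{-k}. \tag{1}$$
Since $nD_n$ is nondecreasing and subadditive, the first assertion follows from the Borel–Cantelli lemma along the powers of 2.

By (1) and the Paley–Zygmund inequality, for large $n$ some sequence has $P\{\|\Delta_n\|\ge nD_n/4\}\ge c$. Concatenate independent such sequences, of lengths $n_i$ satisfying $n_i^rD_{n_i}\to\infty$ and $n_1+\dots+n_{i-1}\le n_iD_{n_i}/8$. Almost surely, $\|G_n-F_n\|\ge D_{n_i}/16$ at $n=n_1+\dots+n_i$ for infinitely many $i$.

(2.2) THEOREM. *Suppose $\mathscr U$ is a convex family of continuous laws, and compute $u_n$ from $\Lambda_{\mathscr U}$. Then for all $n$*
$$c\,u_n\le D_n(\mathscr U)\le C\,u_n(\log^*n)^{1/2}.$$
*The upper bound does not need convexity. For every $n$ there is a convex family of continuous laws with $D_n(\mathscr U)\ge c\,u_n(\log^*n)^{1/2}$.*

(2.3) THEOREM. *Suppose $G$ is continuous, and compute $u_n$ from $\Lambda_G$. Then for all $n$*
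$$c\,u_n\le D_n(G)\le C\,u_n(\log^{**}n)^{1/2}.$$
*If $G$ has a unimodal density, then $D_n(G)\le Cu_n$. For every $n$ there is a $G$ with a compactly supported density and $D_n(G)\ge c\,u_n(\log^{**}n)^{1/2}$.*

For example, let $G$ have a unimodal density with compact support, and let $Q(\delta)$ be of order $|\log\delta|^{-a}$ as $\delta\to0$. Then $D_n(G)$ has exact order $n^{-a/(1+a)}$ if $0<a<1$, $(n^{-1}\log n)^{1/2}$ if $a=1$, and $n^{-1/2}$ if $a>1$.

(2.4) EXTENSION. (i) *For every family of continuous laws,*
$$nD_n^2(\mathscr U)\le C+C\int_0^1\log N(\varepsilon)\,(\log^*\varepsilon^{-1})^2\,d\varepsilon .$$
*If the family is also convex, $D_n(\mathscr U)=O(n^{-1/2})$ implies $\Lambda_{\mathscr U}(0+)<\infty$.*

(ii) *For continuous $G$, the Dini condition $\int_0^\infty q(\delta)\delta^{-1}d\delta<\infty$ is necessary for $D_n(G)=O(n^{-1/2})$, but it is not sufficient. If $G$ has a density that is unimodal at zero, the condition is sufficient, and it is equivalent to $E|\log|V||<\infty$.*

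(2.5) EXTENSION. *Let $G$ be any distribution function. In order that $n^r\|G_n-F_n\|\to0$ almost surely for all $r<\frac12$ and all predictable shifts, it is necessary and sufficient that*
$$q(\delta)=O(|\log\delta|^{-a})\quad\text{as }\delta\to0\text{ and as }\delta\to\infty,\quad\text{for every }a<1. \tag{1}$$
*The same convergence holds, whatever the tails of $G$, if $G$ has a bounded density and $\sup|Z_j|<\infty$ almost surely.*

The last case is the one used in Theorem 2.2 of Fabian (1973a).

All our lower bounds come from one construction. In a search tree, a vector $\beta=(\beta_v)$ of signs determines the path that goes from each node $v$ to its child $v\beta_v$. A *schedule* assigns to each inner node a nonempty set $E_v$ of consecutive steps in $\{1,\dots,n\}$. For each step $j$ it specifies a set $\mathscr V_j$ of nodes *served* at $j$, a law $P_j\in\mathscr U$, and probability measures $\gamma_{jv},\gamma'_{jv}$, such that
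$$P_j\ge\sum_{v\in\mathscr V_j}p_v(\gamma_{jv}+\gamma'_{jv}),\qquad\gamma_{jv}(I_v)=1,\qquad\gamma'_{jv}(J_v)=0.$$
The choices at step $j$ may depend on those $\beta_w$ with $\max E_w<j$. A node $v$ is served either exactly at the steps in $E_v$ or never. Every inner node on the path of $\beta$ must be served.

(2.6) LEMMA. *For any schedule, with $x_v=p_v|E_v|$ and $\beta$ uniformly distributed,*
$$nD_n(\mathscr U)\ge c\,E\sum_{v\text{ on the path of }\beta}\min(x_v,x_v^{1/2}).$$

PROOF. At step $j$ draw a fair sign $e_j$ and an independent label $K_j$. The label equals $v\in\mathscr V_j$ with probability $2p_v$, and is $0$ otherwise. If $K_j=v$, draw $X_j$ from $\gamma_{jv}$ when $e_j=1$ and from $\gamma'_{jv}$ when $e_j=-1$. If $K_j=0$, draw it from the normalized remainder of $P_j$. Let $\beta_v$ be the sign of $S_v=\sum_je_j1\{K_j=v\}$, with ties settled by independent fair coins. This defines a $\mathscr U$-sequence.

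For each fixed string of labels, the sums $S_v$ involve disjoint sets of signs, so the signs and coins produce all $\beta$ with equal probability. The same joint law is therefore obtained in another order: draw $\beta$ uniformly, then the labels independently with the probabilities that $\beta$ prescribes, then the signs conditionally on producing $\beta$, and finally the $X_j$.

Let $m_v$ be the mean absolute value of a sum of $|E_v|$ independent variables, each equal to $1$ and to $-1$ with probability $p_v$, and otherwise $0$. If $v$ is served and $j\in E_v$, exchangeability gives $E[e_j1\{K_j=v\}\mid\beta]=\beta_vm_v/|E_v|$. Fix a point in each leaf interval, and let $t$ be the point reached by $\beta$. Then
$$E[\Delta_n(t)\mid\beta]=\frac12\sum_{v\text{ served}}\frac{\beta_vm_v}{|E_v|}\sum_{j\in E_v}(\gamma_{jv}-\gamma'_{jv})(-\infty,t].$$

Average the $v$th term over $\beta_v$. Neither the measures nor the service of $v$ depends on this sign. If $v$ is off the path, $t$ does not depend on it either, and the average is zero. If $v$ is on the path, then $\gamma'_{jv}(-\infty,t]$ is constant and $\gamma_{jv}(-\infty,t]=1\{\beta_v=1\}$, so the average is $m_v/4$. Comparison of second and fourth moments gives $m_v\ge2x_v(1+6x_v)^{-1/2}$, which completes the proof.

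(2.7) PROOF OF THE LOWER BOUNDS IN THEOREMS 2.2 AND 2.3. Independent observations give $D_n\ge cn^{-1/2}$. So it is enough to show that $D_n\ge cu$ whenever $2n^{-1/2}\le u\le1/40$ and $\Lambda(u)>nu^2$.

Suppose a tree has value at least $nu^2/10$ and weights at least $u/10$, and that for each inner $v$ some $P\in\mathscr U$ gives mass at least $p_v$ both to $I_v$ and to the complement of $J_v$. Cut each path as soon as its sum reaches $nu^2/10$, so that all sums are at most $2nu^2$. Serve the nodes of the path one after another, with $|E_v|=\lfloor p_v/(2u^2)\rfloor$. This takes at most $n$ steps, and $x_v\ge p_v^2/(4u^2)\ge c$. Lemma 2.6 gives $nD_n\ge cnu$. It remains to find such a tree.

For convex $\mathscr U$, take a tree of value above $nu^2$ from the definition of $\Lambda_{\mathscr U}(u)$, and fix $P_0\in\mathscr U$. One subtree of the root lies on one side of a median of $P_0$, and its value is at least $nu^2-1$. Use this subtree, divide its weights by 4, and replace each $P$ by $(P+P_0)/2$.

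For translates, let $J_v$ have length $3^i$, and put its children inside its open outer thirds. Some translate of $G$ gives mass $Q(3^{i-1})\ge Q(3^i)/3$ to the middle third and mass at least $1-Q(3^i)$ to the complement of $J_v$. So we can take $p_v=q(3^i)/3$. Since $q\le3q(3^i)$ on $[3^i,3^{i+1}]$,
$$\Lambda_G(u)\le3\log3\sum_{i:\,q(3^i)>u/3}q(3^i).$$
Finitely many of these lengths, in decreasing order, give the required tree. This construction does not use continuity of $G$.

(2.8) PROOF THAT THE TWO FACTORS ARE ATTAINED. We may assume that $n$ is large. Both examples use the tree obtained from $(1,2)$ by repeatedly removing middle thirds. Its generations are grouped into stages $s=1,\dots,S$. Stage $s$ consists of $M_s$ subtrees, where $M_1=1$. The searches in all these subtrees are carried out without waiting to learn which subtree will contain the path.

*Convex families.* Let stage $s$ have $L_s=2^{s+2}M_s$ generations, of weight $p_s=1/L_s$, so that $M_{s+1}=2^{L_s}M_s$. Let $\mathscr U$ consist of those mixtures of uniform laws on the gaps and on $[3,4]$ in which the gaps of each stage-$s$ subtree have total mass at most $p_s$. At least $\frac34$ of the mass lies on $[3,4]$, and this supplies the measures $\gamma'$.

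In every stage-$s$ subtree, follow the signs down from its root, serving each node for $\lfloor n/L_s\rfloor$ steps. If $n\ge L_S^2$, Lemma 2.6 gives $nD_n\ge cSn^{1/2}$.

Put $p_{S+1}=0$. Each of the $M_{s+1}$ intervals left after $s$ stages has mass at most $2p_{s+1}$ under every member of $\mathscr U$. On each earlier gap the members of $\mathscr U$ have constant density. Hence $N(\varepsilon)\le CM_{s+1}/\varepsilon$ for $\varepsilon>2p_{s+1}$ and $0\le s\le S$. Since $\log M_{s+1}\le2L_s$, (2.0) gives $\Lambda_{\mathscr U}(0+)\le CS$, and so $u_n\le C(S/n)^{1/2}$. Finally $L_{s+1}=2L_s2^{L_s}$, so we can take $S\ge c\log^*n$.

*Translates.* Fix numbers $\alpha_s\in(0,1]$. Divide stage $s$ into $M_s$ consecutive layers, and number all layers $i=1,2,\dots$. Starting from $h_1=\frac13$, define for a layer $i$ of stage $s$
$$p_i=2^{-i-3}h_i,\qquad L_i=\lceil\alpha_s/(M_sp_i)\rceil,\qquad h_{i+1}=3^{-L_i}h_i.$$
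Layer $i$ has $L_i$ generations, of weight $p_i$. Its gaps have lengths from $h_i$ down to $3h_{i+1}$.

The $i$th *comb* is the measure that spreads mass $p_i$ uniformly over each tooth $[mh_i,mh_i+h_{i+1}]$, $0\le m<2/h_i$. Its total mass is $2^{-i-2}$. Let $G$ be the sum of the combs, with the remaining mass spread uniformly on $[3,4]$. The concentration function of comb $i$ is at most $p_i\delta/h_{i+1}$ for $\delta\le h_{i+1}$, at most $2p_i$ for $\delta\le h_i$, and at most $3p_i\delta/h_i$ beyond. Therefore
$$\Lambda_G(0)\le C+C\sum_i(p_iL_i+2^{-i})\le C+C\sum_s\alpha_s. \tag{1}$$

One shift can serve one prescribed node in each layer. Choose $z_i\in[0,h_i)$ successively, so that after translation by $z_1+\dots+z_i$ a tooth of comb $i$ starts at the left end of the prescribed gap. Since $\sum_{l>i}z_l\le2h_{i+1}$, this tooth is still in the gap after translation by $\sum z_l$.

For stage $s$, divide time into $2M_s$ slots of length $\lfloor n/(2M_s)\rfloor$. The $a$th subtree searches its $b$th layer during slot $a+b-1$. If this is layer $i$, each node on its way is served for $\lfloor n/(2M_sL_i)\rfloor$ steps. No two subtrees use the same layer at once, so this is a schedule.

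We have $M_s\le1/h_i$ and $L_i\le2/p_i\le16/h_i^2$. Hence all $x_v\ge1$ if $n\ge Ch_i^{-5}$ for every layer. Each layer of stage $s$ then contributes at least $c(np_iL_i/M_s)^{1/2}\ge c(n\alpha_s)^{1/2}/M_s$ in Lemma 2.6, and
$$n^{1/2}D_n(G)\ge c\sum_{s\le S}\alpha_s^{1/2}. \tag{2}$$

Let $y_s$ be the value of $1/h_i$ at the first layer of stage $s$. From $1/h_{i+1}\le\exp(C/h_i^2)$ and $M_s\le y_s$ we get $\log^*y_{s+1}\le Cy_s$. So $S\ge c\log^{**}n$ is possible. With $\alpha_s=1$, (1) and (2) prove the last assertion of Theorem 2.3.

Now take infinitely many stages with $\alpha_s=s^{-2}$. Then (1) is finite, and (2) holds for each fixed $S$ and all large $n$. This gives one $G$ with $\Lambda_G(0)<\infty$ and $n^{1/2}D_n(G)\to\infty$.

We turn to the upper bounds. Write $\xi_j(f)=f(X_j)-P_jf$.

(2.9) LEMMA. *For each $m$-tuple $\alpha$ of positive integers, let $\varphi_j^\alpha$ be $\mathscr F_{j-1}$-measurable random functions bounded in absolute value by 1. Let $0<\lambda\le\frac12$. There is a variable $\zeta\ge0$ with $P\{\zeta>x\}\le e^{-x}$ such that, for all $\alpha$,*
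$$\sum_{j\le n}\xi_j(\varphi^\alpha_j)\le\lambda\sum_{j\le n}\operatorname{Var}_{P_j}\varphi_j^\alpha+\lambda^{-1}\Big(\zeta+2\sum_{i\le m}\log(1+\alpha_i)\Big).$$

PROOF. Since $e^x\le1+x+x^2$ for $|x|\le1$, each variable $\exp(\lambda\sum\xi_j-\lambda^2\sum\operatorname{Var}_{P_j})$ has mean at most 1. Add these variables with weights $\prod(1+\alpha_i)^{-2}$, and let $\zeta$ be the positive part of the logarithm of the sum.

The main lemma needs some notation. Let $u=2^{-K}\ge n^{-1/2}$ and $\varepsilon_k=2^{-|k|}$. Let $\mathscr A_k$, $k_*\le k\le K$, be successively finer countable partitions of the line into intervals, where $k_*$ is $0$ or $-K$. Write $A_k(t)$ for the cell of $\mathscr A_k$ containing $t$. The integers in $(k_*,K]$ are called *levels*.

Each $A\in\mathscr A_{k-1}$ has finitely many children $B\in\mathscr A_k$, numbered $r(B)=1,2,\dots$. Each child carries a function $f_B$ with $|f_B|\le1$. Set $v_P(A)=\int\max_{B\subset A}(f_B-Pf_B)^2dP$.

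We may assume that the filtration is Brownian. Indeed, we can condition on $P_1$ and generate each pair $(X_j,P_{j+1})$ from the preceding ones and the increment of a Brownian motion on $[j-1,j]$. For an $\mathscr F_n$-measurable point $T$, the martingales $\pi_s(A)=P\{T\in A\mid\mathscr F_s\}$, $0\le s\le n$, are then continuous.

Let $\tau(A,\theta)$ be the first time that $\pi_s(A)\ge\theta$, or $\infty$ if there is none. Put $\theta_k=\varepsilon_k^2$ and $\theta_k'=\exp(-\varepsilon_k^{-1/2})$. For a point $t$, say that at step $j$ level $k$ is

- *waiting* if $\tau(A_{k-1}(t),\theta_k)>j-1$;
- *closed* if it is not waiting and $\tau(A_k(t),\theta'_k)\le j-1$;
- *open* otherwise.

Finally, let $k_0=32$ and $k_{i+1}=2^{k_i/4}$, and call $(k_i,k_{i+1}]$ the $i$th *block*. Since $k_{i+1}/8\ge2^{k_i/8}$, we have $\log^*k_i\ge i$.

(2.10) LEMMA. *Suppose $1\le a_k\le1+k^2$, and that for all $P\in\mathscr U$, all levels $k$ and all $t$*
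$$\sup_{A\in\mathscr A_{k-1}}v_P(A)\le C\varepsilon_k,\qquad\sum_{A\in\mathscr A_{k-1}}v_P(A)\le C, \tag{1}$$
$$\sum_ka_k\varepsilon_k\log r(A_k(t))\le Cnu^2. \tag{2}$$
*Let $\Omega_j$ be the sum of $v_{P_j}(A_{k-1}(T))/(a_k\varepsilon_k)$ over the levels open for $T$ at step $j$. Then*
$$E\sum_k\sum_j\xi_j(f_{A_k(T)})\le Cnu+u\sum_jE\Omega_j. \tag{3}$$
*For each $t$ and $j$, at most one level $k\le-32$ is open, and at most one level in each block is open.*

PROOF. We bound the terms of each of the three kinds.

*Waiting steps.* For $A\in\mathscr A_{k-1}$, put $\sigma_A=\tau(A,\theta_k)\wedge n$ and $w_A=\pi_{\sigma_A}(A)1\{\sigma_A>0\}$. Continuity gives $w_A\le\theta_k$, and $E\sum w_A\le1$. Let
$$Y_A=\max_{m\le n}\max_{B\subset A}\Big|\sum_{j\le m}\xi_j(f_B)\Big|.$$
Except for at most one step, the waiting steps are those with $j\le\sigma_A$, and the sum over these is $\mathscr F_{\sigma_A}$-measurable. Conditioning $1\{T\in B\}$ on this $\sigma$-field bounds the contribution of level $k$ by
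$$2+E\sum_Aw_AY_A\le2+\Big(\theta_k\sum_AEY_A^2\Big)^{1/2}.$$

A martingale in $\ell^p$, $p\ge2$, with differences $d_j$ satisfies $E\|\sum d_j\|_p^2\le(p-1)\sum E\|d_j\|_p^2$ (Pinelis (1994)). Take $p$ to be 2 plus the logarithm of the number of children of $A$. By (2), $p\le Cnu^2/\varepsilon_k$. Doob's inequality and (1) now give $\sum EY_A^2\le Cn^2u^2/\varepsilon_k$. Level $k$ thus contributes at most $2+Cnu\varepsilon_k^{1/2}$. The total is at most $Cnu$, because $K\le1/u\le nu$.

*Closed steps.* List the cells of $\mathscr A_{k-1}$ for which $\pi_s$ reaches $\theta_k$, in the order in which this happens, with ties settled by a fixed rule. Make a second list of the cells of $\mathscr A_k$ for which $\pi_s$ reaches $\theta'_k$. Each entry is made at a stopping time and is known at that time. By Doob's inequality, the lists have expected lengths at most $1/\theta_k$ and $1/\theta_k'$.

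Write $\Gamma_k$ for any sum of a variable $\zeta$ from Lemma 2.9 and the two quantities $\log(2+\text{length})$. Markov's inequality gives
$$(E\Gamma_k^2)^{1/2}\le C\varepsilon_k^{-1/2}. \tag{4}$$

The position of $B$ in the second list determines the functions $1\{\text{closed at }j\}f_B$ predictably. Apply Lemma 2.9 with $\lambda=u\varepsilon_k^{-3/4}/2$. Level $k$ contributes at most $C\varepsilon_k^{1/4}(nu+1/u)$ in expectation, and the total is again at most $Cnu$.

*Open steps.* The position of the parent in the first list, together with $r(B)$, determines $1\{\text{open at }j\}f_B$ predictably. With $\lambda=u/(2a_k\varepsilon_k)$, Lemma 2.9 bounds the sum over the open steps of all levels by
$$u\sum_j\Omega_j+Cu^{-1}\sum_ka_k\varepsilon_k\{\log r(A_k(T))+\Gamma_k\}. \tag{5}$$
Together with (2) and (4), this proves (3).

Suppose now that $k<k'$ are both open for $t$. The conditional probability of $A_{k'-1}(t)\subset A_k(t)$ has reached $\theta_{k'}$, while that of $A_k(t)$ has not reached $\theta'_k$. Thus $\theta_{k'}<\theta'_k$, which implies $|k'|>2^{|k|/2-1}$. The last assertion follows.

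(2.11) PROOF OF THE UPPER BOUND IN THEOREM 2.2. We may assume $u_n<\frac14$. Take $u=2^{-K}\in(u_n,2u_n]$, so that $\Lambda_{\mathscr U}(u)\le nu^2$. Call $\sup_{P\in\mathscr U}P(A)$ the capacity of $A$. Let $\ell(A)$ be defined like $\Lambda_{\mathscr U}(u)$, using only trees inside $A$.

Suppose $A$ contains $r$ disjoint intervals, each with capacity above $\varepsilon_k\ge u$ and with $\ell\ge x$. Take every second one of them, and let the others separate those taken. This gives a complete tree with weights $\varepsilon_k$ and depth $\lfloor\log_2\lceil r/2\rceil\rfloor$. Attaching nearly optimal trees to its leaves shows that
$$\ell(A)\ge x+\varepsilon_k(\log_2r-2). \tag{1}$$

Let $k_*=0$, with the whole line as the only cell of $\mathscr A_0$. Divide each $A\in\mathscr A_{k-1}$ into as many intervals of capacity above $\varepsilon_k$ as possible, leaving it whole if its capacity is at most $\varepsilon_k$. By (1), their number is finite. Each has capacity at most $2\varepsilon_k$, for otherwise continuity would allow it to be halved. Number the children in decreasing order of $\ell$. Then (1) holds with $x=\ell(B)$ and $r=r(B)$, and telescoping gives (2.10.2) with $a_k=1$.

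Let $f_B$ be minus the indicator of the part of its parent $A$ to the right of $B$. Then $v_P(A)\le4P(A)$, which gives (2.10.1). The functions $f_{A_k(t)}$ add up to minus the indicator of the half-line to the right of $A_K(t)$. Hence
$$\Delta_n(t)\le\sum_k\sum_j\xi_j(f_{A_k(t)})+2nu .$$
Choose $T$ so that the double sum is within 1 of its supremum. At most $C\log^*n$ blocks meet $[1,K]$, so $\Omega_j\le C\log^*n$.

To obtain the square root of this factor, put $b=\log^*n$ and divide $\lambda$ by $b^{1/2}$ in the bound for the open steps. The first term of (2.10.5) is divided by $b^{1/2}$ and the second is multiplied by it. In general, for any $b\ge1$, this replaces the right side of (2.10.3) by
$$Cnub^{1/2}+ub^{-1/2}\sum_jE\Omega_j. \tag{2}$$
Thus $E\sup_t\Delta_n(t)\le Cnu(\log^*n)^{1/2}$. Using the parts to the left of $B$ gives the same bound for $-\Delta_n$.

(2.12) PROOF OF THEOREM 2.3: THE PARTITIONS AND THE UNIMODAL CASE. Choose $u$ as before, take $k_*=-K$ and $a_k=1$, and rescale so that $Q(1)=\frac12$. Put $\delta_0=1$. For $k\ge1$, let $\delta_k$ be the largest power of 2 with
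$$\delta_k\le\delta_{k-1}/4,\qquad Q(\delta_k)\le2^{-k},$$
and let $\delta_{-k}$ be the smallest power of 2 with
$$\delta_{-k}\ge4\delta_{-k+1},\qquad1-Q(\delta_{-k})\le2^{-k}.$$
Let $\mathscr A_k$ be the dyadic partition of mesh $\delta_k$, and set $L_k=\log(\delta_{k-1}/\delta_k)$.

Unless $L_k=\log4$, we have $q>2^{-k}$ on $[2\delta_k,\delta_{k-1}]$ when $k\ge1$, and $q>2^{k-1}$ on $[\delta_k,\delta_{k-1}/2]$ when $k\le0$. These lower bounds are at least $u$. Therefore
$$\sum_k\varepsilon_kL_k\le C+C\Lambda_G(u)\le Cnu^2, \tag{1}$$
which gives (2.10.2).

Let $\chi_B(x)$ be the average of $1\{x\le t\}$ over $t\in B$. For a child $B$ of $A$, set $f_B=\chi_B-\chi_A$. This vanishes outside $A$, so $v_P(A)\le4P(A)$, and (2.10.1) holds for $k\ge1$.

For the other levels, let $V'$ be an independent copy of $V$. We have $P\{|V-V'|>\delta_{-i}\}\le2^{1-i}$, and the $\delta_{-i}$ increase by factors of at least 4. Hence
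$$E\min(|V-V'|/\delta_k,1)\le C\varepsilon_k\qquad(k\le0). \tag{2}$$
Also $|f_B(x)-f_B(x')|\le\min(|x-x'|/\delta_k,1)$, and the left side vanishes unless the parent of $B$ contains $x$ or $x'$. Jensen's inequality gives $\sum_Av_P(A)\le C\varepsilon_k$. So (2.10.1) holds at all levels.

The same Lipschitz bound and (2) give
$$E\sup_{A\in\mathscr A_{-K}}\Big|\sum_j\xi_j(\chi_A)\Big|\le Cnu.$$
At the finest level, $1\{x\le t\}$ lies between the functions $\chi_B(x)$ of the two neighbours of $A_K(t)$, and their means differ by at most $3u$. It is therefore enough to bound the left side of (2.10.3), for the functions $f_B$ and $-f_B$ and for every $T$. The two signs are treated identically.

Suppose $G$ has a density $g$ that is unimodal at zero, so that $|x|g(x)\le Q(|x|)$. We show that $E\Omega_j\le C$. By Lemma 2.10, the levels $k\le0$ contribute at most $C$. Let $\kappa$ be the least $k\ge0$ with $|T-Z_j|>\delta_k$, or $\infty$ if there is none.

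If $1\le k<\kappa$, then $A_k(T)$ is one of three cells determined by $Z_j$. If level $k$ is also open, this cell has $\pi_{j-1}<\theta_k'$. The probability that both things happen is at most $3\theta_k'$, which is summable.

If $k\ge\kappa+2$, then $A_{k-1}(T)$ is at distance at least $\delta_\kappa/2$ from $Z_j$. Hence
$$P_j(A_{k-1}(T))\le2\delta_{k-1}Q(\delta_\kappa)/\delta_\kappa\le C2^{\kappa-k}\varepsilon_k ,$$
and these levels together contribute at most $C$. So do the two remaining levels. Now (2.10.3) gives $D_n(G)\le Cu$.

(2.13) PROOF OF THEOREM 2.3: THE GENERAL CASE. Keep the partitions of (2.12). Call block $i$ *interior* if $k_{i+2}\le K$. At most two other blocks contain levels. For an interior block, put $R=R_i=(i+2)^3$. An open step $j$ at one of its levels is *early* for $t$ if $\tau(A_{k_i}(t),R^{-2})>j-1$. All other open steps, at any level, are *late*.

*Late steps.* Lateness is determined predictably by the parent cell. So (2.10.5) and (2.11.2) apply to the late steps, with $\Omega_j$ restricted accordingly.

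Suppose $32<k<k'$ are both late at step $j$, with $k'$ in the interior block $i$. Then $k\le k_i$, so the conditional probability of $A_k(T)$ has reached $R_i^{-2}$ but not $\theta'_k$. Thus $2^{k/2}<6\log(i+2)$, whence $k<i\le\log^*k'$. At most $C\log^{**}n$ levels can therefore be late at once. By (2.11.2), the waiting, closed and late steps contribute at most $Cnu(\log^{**}n)^{1/2}$.

*Early steps.* Fix an interior block $i$. Let $S(t)$ be the sum of $\xi_j(f_{A_k(t)})$ over its levels and their early steps. It is enough to prove
$$ES(T)\le4+CnuR^{-1/2}\log R, \tag{1}$$
since these bounds add up to at most $Cnu$.

For $A\in\mathscr A_{k_i}$, put
$$\sigma_A=\tau(A,R^{-2})\wedge n,\qquad w_A=\pi_{\sigma_A}(A)1\{\sigma_A>0\}\le R^{-2},\qquad W=\sum_A w_A.$$
On $\{\sigma_A\le\sigma_{A'}\}$ the variable $w_A$ is $\mathscr F_{\sigma_{A'}}$-measurable, so
$$E[w_Aw_{A'};\sigma_A\le\sigma_{A'}]\le E[w_A;T\in A'].$$
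Summing over $A$ and $A'$ gives $EW^2\le2$.

Only one level of the block is open at each step. Conditioning at $\sigma_A$, as for the waiting steps, we obtain
$$ES(T)\le4+E\sum_Aw_A\max_{t\in A}S(t)^+\le4+R^{-2}E[(W\vee1)\,\Xi].$$
Here $\Xi$ is the supremum of $\sum_{l\le m}S(t_l)$ over $0\le m\le R^2$ points in distinct cells of $\mathscr A_{k_i}$. Thus (1) will follow from
$$(E\Xi^2)^{1/2}\le CnuR^{3/2}\log R. \tag{2}$$

The reason for (2) is that one shift can help many points only if their differences are nearly known, and such points have a short joint description. Choose a set $H$ of at most $4^{k_{i+1}}$ quantiles of $G$, such that every interval missing $H$ has $G$-mass at most $4^{-k_{i+1}}$. Let $d(t,t')$ be the distance from $t-t'$ to the difference set $H-H$.

Given $t_1,\dots,t_m$, let $\rho_l$ be the $R$th smallest of the numbers $d(t_l,t_{l'})$, $l'\le m$. Let $\eta_l$ be the largest power of 2 with $2\eta_l<\rho_l$. Put $\eta_l=0$ if $\rho_l=0$, and $\eta_l=\infty$ if $m<R$. Let $C_{lk}$ be the dyadic interval containing $t_l$ whose length is the point of $[\delta_k,\delta_{k-1}]$ nearest to $\eta_l$. Split
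$$f_{A_k(t_l)}=(\chi_{A_k(t_l)}-\chi_{C_{lk}})+(\chi_{C_{lk}}-\chi_{A_{k-1}(t_l)}) \tag{3}$$
into a fine and a coarse part.

*The fine parts have small variance.* Say that $l$ is *hit* at step $j$ if $\eta_l>0$ and $t_l-Z_j$ is within $\eta_l$ of $H$. Fewer than $R$ indices are hit. Otherwise the hit index $l$ with the largest $\eta_l$ would satisfy $d(t_l,t_{l'})\le2\eta_l<\rho_l$ for $R$ values of $l'$.

A nonzero fine part is supported in $C_{lk}$, whose length is then at most $\eta_l$. Its variance is at most $2\varepsilon_k$ if $l$ is hit, and at most $4^{-k_{i+1}}\le\varepsilon_k/R$ if not. Each $l$ has at most one open level in the block. So at each step the variances, divided by the corresponding $\varepsilon_k$, add up to at most $3R$.

Apply Lemma 2.9 at each level with $\lambda=uR^{1/2}/(2\varepsilon_k)$. This is at most $\frac12$ because the block is interior. Index a single fine part by the position of its parent in the first list, the number of the child, and the length of $C_{lk}$. Adding over $l$ and $k$, the fine parts contribute at most
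$$CnuR^{3/2}+Cu^{-1}R^{3/2}\sum_k\varepsilon_k(L_k+\Gamma_k), \tag{4}$$
simultaneously for all choices of the points.

*The coarse parts have a short description.* They vanish if $m<R$. Otherwise there is a set of at most $\lceil2R\log R\rceil$ indices which contains, for each $l$, a partner $l'$ with $d(t_l,t_{l'})\le\rho_l\le4\eta_l$. Indeed, that many independent uniform draws miss all the partners of a given $l$ with probability less than $R^{-2}$.

Fix $k$. For each $l'$ in this set, record the position of $A_k(t_{l'})$ within its parent. For every $l$, record the length of $C_{lk}$, a partner, and the relevant element of $H-H$. If $C_{lk}$ is not the whole parent, these data determine $t_l$ modulo $\delta_{k-1}$ to within $5|C_{lk}|$. This leaves a bounded number of possible positions for $C_{lk}$ in its parent. Since $\log(1+L_k)\le L_k/R+\log R$, the vector of lengths and relative positions of the $C_{lk}$ belongs to a nonrandom set whose cardinality has logarithm at most
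$$C(RL_k\log R+R^2k_{i+1}).$$

Record also, for each $l$, the positions of $A_{k-1}(t_l)$ and $A_k(t_l)$ in the two lists of Lemma 2.10, or their absence. The first position gives the parent, its ancestor in $\mathscr A_{k_i}$, and the time when waiting ends. The second gives the stopping time after which the level cannot be open. These data determine predictably the sum of the coarse parts over those $l$ for which step $j$ is early at level $k$.

The parents are disjoint, so this sum is bounded by 1, and its variance is at most $2\varepsilon_k$ times the number of its terms. (To indices that repeat a parent we assign the zero function.) Apply Lemma 2.9 with $\lambda=uR^{-1/2}/(2\varepsilon_k)$. The coarse parts contribute at most
$$CnuR^{3/2}+Cu^{-1}R^{1/2}\sum_k\varepsilon_k\{RL_k\log R+R^2(k_{i+1}+\Gamma_k)\}. \tag{5}$$

The sums in (4) and (5) run over the block. By (2.10.4), the $L_2$ norm of $\sum\varepsilon_k(k_{i+1}+\Gamma_k)$ is at most $C2^{-k_i/2}\le C/R$. Now (2.12.1) and $1/u\le nu$ give (2). This completes the proof.

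(2.14) PROOF OF EXTENSIONS 2.4 AND 2.5. Suppose the integral in (2.4)(i) is finite, and call it $I$. We may assume that $(1+I)/n$ is small. Repeat (2.11) with $1+I\le nu^2\le4(1+I)$, taking $a_k=(i+1)^2$ in block $i$ and $a_k=1$ for $k\le32$. Since $r(B)\le N(\varepsilon_k)$ at level $k$, (2.10.2) holds. Also $\Omega_j\le C+C\sum(i+1)^{-2}\le C$, so (2.10.3) gives $D_n\le Cu$.

By the definition of $u_n$, the sequence $n^{1/2}u_n$ is bounded exactly when $\Lambda(0+)<\infty$. The two theorems therefore give the assertions of necessity, and of sufficiency in the unimodal case. The example at the end of (2.8) shows that the Dini condition is not sufficient in general. For a density that is unimodal at zero,
$$Q(\delta)\le P\{|V|\le\delta\}\le Q(2\delta),$$
so the Dini condition says that both tails of $\log|V|$ are integrable.

Extension 2.5 is trivial for degenerate $G$. For other $G$, Lemma 2.1 shows that the stated convergence is equivalent to $D_n(G)=O(n^{-r})$ for all $r<\frac12$. If $G$ has an atom, then $q$ stays away from zero as $\delta\to0$. Thus (2.5.1) fails and $\Lambda_G(u)=\infty$ for small $u$. By (2.7), $D_n(G)$ does not tend to zero.

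Let $G$ be continuous. By Theorem 2.3, the condition on $D_n(G)$ is equivalent to $\Lambda_G(u)=O(u^{-\eta})$ as $u\to0$, for all $\eta>0$. Let $m(u)$ be the measure of the interval $\{q>u\}$ with respect to $d\delta/\delta$. Then
$$\Lambda_G(u)=um(u)+\int_u^1m(x)\,dx.$$
The condition therefore says that $m(u)=O(u^{-1-\eta})$ for all $\eta>0$. As $Q$ is monotone, this is (2.5.1).

Finally, suppose $G$ has a density bounded by $b$. Truncating the shifts reduces the last assertion to the case $|Z_j|\le z$, with $z$ constant. An interval of probability at least $\varepsilon$ under such a translate has length at least $\varepsilon/b$, and its $z$-neighbourhood has $G$-mass at least $\varepsilon$. For disjoint intervals of this kind, no point lies in more than $2+2zb/\varepsilon$ of the neighbourhoods. Hence $N(\varepsilon)=O(\varepsilon^{-2})$, and Extension 2.4(i) and Lemma 2.1 give the assertion.
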